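\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
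\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{The exact exploration-exploitation trade-off for continuous-time episodic reinforcement learning with nonsmooth linear-convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
An agent repeatedly controls a linear diffusion with unknown drift and pays a convex, possibly nonsmooth, cost. Szpruch, Treetanthiploet and Zhang bounded the regret over $N$ episodes by $\cO(N^{2/3}\sqrt{\ln N})$ in general. Assuming a quadratic performance gap, they obtained $\cO(\sqrt N\ln N)$, and $\cO((\ln N)^2)$ if the model is also self-exploring. We show that the gap is always quadratic. We then give a single algorithm whose expected regret is $\cO(\sqrt N)$ for every model and $\cO(\ln N)$ for every self-exploring model. Both orders are optimal, and we determine the exact leading constants. For every prior with a density and bounded support, the smallest Bayes regret is $(\E[\fc(\bt)]+o(1))\sqrt N$, and under self-exploration it is $(\E[\kappa(\bt)]+o(1))\ln N$, with explicit functions $\fc$ and $\kappa$. If the control cost is quadratic, then $\fc$ is the standard deviation of the optimal episode cost times the number of directions that the optimal policy does not excite.

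\medskip\noindent
\textbf{Key words.} Continuous-time reinforcement learning, linear-convex, nonsmooth cost, regret lower bound, sharp constant, experiment design

\medskip\noindent
\textbf{AMS subject classifications.} 93E35, 68Q32, 62C10, 62K05

\section{Introduction}

A controller who does not know the dynamics loses in two ways. Acting on a wrong model is costly, and so are the experiments that would correct the model. Regret bounds for a given algorithm limit the sum of these losses from above. In this paper we compute, to leading order, the smallest sum that any algorithm can achieve. The setting is the episodic linear-convex (LC) model of Guo, Hu and Zhang \cite{GHZ} and of Szpruch, Treetanthiploet and Zhang \cite{STZ}. We first recall the control problem with a known parameter.

\subsection{Linear-convex control problem with known parameter}

Let $n=d+p$, let $\theta=(A,B)\in\R^{d\times n}$, and let $W$ be a $d$-dimensional Brownian motion. Write $V^\star(\theta)$ for the infimum of
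\begin{equation}\label{eq:lc}
\E\Big[\int_0^Tf(t,X_t,\alpha_t)\,\dd t+g(X_T)\Big],\qquad \dd X_t=(AX_t+B\alpha_t)\,\dd t+\dd W_t,\quad X_0=x_0,
\end{equation}
over square-integrable progressively measurable controls $\alpha$. Throughout, the costs satisfy the hypothesis of \cite{STZ}.

\begin{Assumption}\label{H1}
$T>0$, $x_0\in\R^d$, and the following hold.
\begin{enumerate}[(1)]
\item $f(t,x,a)=f_0(t,x,a)+h(a)$, where $h:\R^p\to\R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The real function $f_0$ is measurable, convex in $a$, and differentiable in $(x,a)$ with a derivative that is Lipschitz uniformly in $t$. Both $f_0(\cdot,0,0)$ and $\partial_{(x,a)}f_0(\cdot,0,0)$ are bounded.
\item For some $\lambda>0$ and all $t$, the function $(x,a)\mapsto f(t,x,a)-\frac\lambda2|a|^2$ is convex.
\item $g:\R^d\to\R$ is convex and has a Lipschitz gradient.
\end{enumerate}
\end{Assumption}

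The term $h$ may encode control constraints, an $\ell^1$ penalty or an entropy. Let $\cV_L$ be the set of measurable $\psi:[0,T]\times\R^d\to\R^p$ that are $L$-Lipschitz in $x$ and satisfy $|\psi(t,0)|\le L$, and let $\cV=\bigcup_L\cV_L$. A policy $\psi\in\cV$ generates the state
\begin{equation}\label{eq:sde}
\dd X^{\theta,\psi}_t=\theta Z^{\theta,\psi}_t\,\dd t+\dd W_t,\qquad X^{\theta,\psi}_0=x_0,\qquad Z_t^{\theta,\psi}=\begin{pmatrix}X^{\theta,\psi}_t\\ \psi(t,X^{\theta,\psi}_t)\end{pmatrix}.
\end{equation}
Let $J(\psi;\theta)\in\R\cup\{\infty\}$ be its expected cost. Its \emph{gap} and its \emph{information matrix} are
\[
\Delta(\psi;\theta)=J(\psi;\theta)-V^\star(\theta),\qquad \Gamma(\psi;\theta)=\E\int_0^TZ_t^{\theta,\psi}(Z_t^{\theta,\psi})^\top\dd t .
\]
Put $f^*(t,x,y)=\sup_a\{\langle a,y\rangle-f(t,x,a)\}$. By strong convexity, $\partial_yf^*$ exists and is $\lambda^{-1}$-Lipschitz in $y$. We use the following result of \cite[Theorems 2.5 and 2.6, Lemma 2.8]{GHZ}; see also \cite[Proposition 1.1]{STZ}. Formula \eqref{eq:v} is the integrated form of the adjoint equation \cite[(2.11b)]{GHZ}.

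\begin{Proposition}\label{prop:GHZ}
For each $\theta=(A,B)$ there is $\psi_\theta\in\cV$ that is optimal from every starting point $(t,x)$. It satisfies $\psi_\theta(t,x)=\partial_yf^*(t,x,y_\theta(t,x))$, where $y_\theta=-B^\top v_\theta$,
\begin{equation}\label{eq:v}
v_\theta(t,x)=\E\Big[e^{A^\top(T-t)}\nabla g(X_T)+\int_t^Te^{A^\top(s-t)}\partial_xf_0(s,X_s,\psi_\theta(s,X_s))\,\dd s\Big],
\end{equation}
and $X$ is the optimal state started from $(t,x)$. For each bounded set of parameters there is $C$ such that, for $\theta,\theta'$ in that set, $\psi_\theta\in\cV_C$ and
\[
|\psi_\theta(t,x)-\psi_{\theta'}(t,x)|\le C(1+|x|)|\theta-\theta'|,\qquad |f(t,x,\psi_\theta(t,x))|\le C(1+|x|^2).
\]
\end{Proposition}

We write $\Gamma_\theta=\Gamma(\psi_\theta;\theta)$ and $\Lambda_\theta=\lambda_{\min}(\Gamma_\theta)$, and call $\theta$ \emph{self-exploring} if $\Lambda_\theta>0$.

\subsection{Learning algorithms and our contributions}

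We now describe the results informally. Precise statements are in Section \ref{sec:main}.

\paragraph{Optimal orders of the regret.}
The main theorems of \cite{STZ} (Theorems 3.7 and 3.8 there) assume a performance gap $\Delta(\psi_{\theta'};\theta)\le C|\theta'-\theta|^{2r}$. That paper has $r=1/2$ under (H.\ref{H1}), and $r=1$ for smooth costs and for a class of entropy-regularised costs. We prove that $r=1$ always (Theorem \ref{thm:gap}). We then analyse an algorithm that explores only when the observed information is too small (Theorem \ref{thm:anytime}). The expected regrets compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
&\cite{STZ}, all costs&\cite{STZ}, smooth or entropy&this paper, all costs\\
\midrule
general&$N^{2/3}\sqrt{\ln N}$&$\sqrt N\ln N$&$\sqrt N$\\
self-exploring&$\sqrt{N\ln N}$&$(\ln N)^2$&$\ln N$\\
\bottomrule
\end{tabular}
\end{center}
In \cite{STZ} the two rows need different exploration schedules. Our algorithm is told neither $N$ nor which row applies.

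\paragraph{Exact constants.}
Our main result is Theorem \ref{thm:main}. Let the parameter $\bt$ have any density with bounded support. Then the infimum of the expected regret over all algorithms is $(\E[\fc(\bt)]+o(1))\sqrt N$, where
\[
\fc(\theta)=\inf_{S\succ0}\big\{\cC_\theta(S)+\tr(M_\theta S^{-1})\big\}.
\]
Here $\cC_\theta(S)$ is the least regret for which the information $S$ can be bought. The term $\tr(M_\theta S^{-1})$ is the loss per episode of a greedy policy based on that information. If $\E[1/\Lambda_{\bt}]<\infty$, the infimum is $(\E[\tr(M_{\bt}\Gamma_{\bt}^{-1})]+o(1))\ln N$. No smoothness beyond (H.\ref{H1}) is assumed.

\paragraph{The difficulty in the lower bound.}
An algorithm need not separate exploration from exploitation. Estimation errors make greedy policies fluctuate, and the fluctuations can produce information of order $\sqrt N$. Moreover, the directions that need exploring rotate with the unknown parameter. It is therefore not clear that the two terms of $\fc$ must both be paid. We prove that they must by writing the regret as a functional of the observed paths and conditioning on the data of \emph{all} $N$ episodes at once.

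\subsection{Related works}

The closest work is \cite{STZ}, from which we take the framework and the exploration policy. For self-exploring models, \cite{GHZ} gives regret $\cO(\sqrt{N\ln N})$ with nonsmooth costs, and \cite{BGHZ} gives $\cO(\ln N\ln\ln N)$ in the linear-quadratic (LQ) case. For general LQ models, \cite{STZ2} gives $\sqrt N$ up to logarithms. Recently \cite{BHX} obtained a high-probability bound $\cO(\ln N\ln\ln N)$ for Euler schemes of diffusions with differentiable rewards, under an exploration condition. Their reduction of the gap to a squared gradient error is akin to our proof of \eqref{eq:gap}. Both rest on the performance difference lemma \cite{KL}.

In discrete time, the quadratic gap for LQ control is due to \cite{MTR}. Square-root lower bounds appear in \cite{SF,ZS}, along with the idea that small regret limits the information collected. Liu \cite{Liu1,Liu2} classifies minimax \emph{orders} of regret for structured LQ problems, and the criterion in Proposition \ref{prop:c}(1) is the analogue of the one in \cite{ZS,Liu1}. For nonlinear systems, optimism gives $\sqrt N$ up to logarithms \cite{KKLOS}, and \cite{WLZM} gives logarithmic regret for smooth models whose optimal policy is persistently exciting.

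Less is known about constants. Sharp logarithmic constants for adaptive regulation go back to \cite{Lai}. Exact asymptotics for one LQ algorithm are derived in \cite{WJ}. The criterion $\tr(M_\theta S^{-1})$ is that of \cite{WSJ}, where exploration is not charged. Gradina \cite{Gra} finds the sharp square-root constant in a scalar static model with quadratic loss, in which only injected probes carry information. We know of no earlier determination of the optimal square-root constant for a controlled linear system with unknown $(A,B)$, even with quadratic costs.

\paragraph{Notation:}
Matrices carry the Frobenius norm $|\cdot|$, and $\preceq$ is the order on symmetric matrices. A \emph{standard Gaussian matrix} is a $d\times n$ matrix of independent $N(0,1)$ entries. We put $\|U\|_{\exp}=\inf\{L>0:\E e^{|U|/L}\le2\}$, and $\KL$ denotes relative entropy. The constant $C$ may change between occurrences. It depends only on the data in (H.\ref{H1}) and on $\cK$ and $\psi^e$ below. Subscripts indicate further dependence.

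\section{A probabilistic framework for episodic learning}\label{sec:frame}

Our second standing assumption is also that of \cite{STZ}.

\begin{Assumption}\label{H2}
The parameter lies in a known nonempty bounded Borel set $\Theta\subset\R^{d\times n}$.
\end{Assumption}

Fix a closed ball $\cK$ that contains every point within distance $1$ of $\Theta$. Let $W^1,W^2,\dots$ be independent Brownian motions and $\omega_0$ an independent random seed.

\begin{Definition}
A \emph{learning algorithm} is a sequence $\Psi=(\Psi_m)_{m\ge1}$, where $\Psi_m(t,x)$ is a jointly measurable function of $(\omega_0,X^1,\dots,X^{m-1},t,x)$ and $\Psi_m\in\cV_{L_m}$ for a constant $L_m$. Under $\sP_\theta$, the pair $(X^m,Z^m)$ solves \eqref{eq:sde} with policy $\Psi_m$ and noise $W^m$.
\end{Definition}

The regret and its expectation are
\begin{gather*}
\cR(N,\Psi,\theta)=\sum_{m=1}^N\Big(\int_0^Tf(t,Z^m_t)\,\dd t+g(X^m_T)-V^\star(\theta)\Big),\\
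R_N(\Psi,\theta)=\E_\theta[\cR(N,\Psi,\theta)]=\sum_{m=1}^N\E_\theta[\Delta(\Psi_m;\theta)].
\end{gather*}
For a Lebesgue probability density $\pi$ that vanishes outside $\Theta$, the \emph{optimal Bayes regret} is
\[
R^\star_N(\pi)=\inf_\Psi\int R_N(\Psi,\theta)\pi(\theta)\,\dd\theta .
\]
We estimate $\theta$ by least squares. Put
\begin{equation}\label{eq:LS}
\begin{gathered}
G_m=\sum_{j\le m}\int_0^TZ^j_t(Z^j_t)^\top\dd t,\qquad S_m=\sum_{j\le m}\int_0^T\dd W^j_t\,(Z^j_t)^\top,\\
\hat\theta_m=\Big(\sum_{j\le m}\int_0^T\dd X^j_t\,(Z^j_t)^\top\Big)G_m^{-1}=\theta+S_mG_m^{-1}.
\end{gathered}
\end{equation}
Let $\tilde\theta_m$ be the projection of $\hat\theta_m$ onto $\cK$, or the centre of $\cK$ if $G_m$ is singular.

\begin{Remark}\label{rmk:explore}
No exploration hypothesis is needed. Actions outside $\dom h$ have infinite cost, so only the restriction of $B$ to the linear span of $\dom h$ matters. We replace $\R^p$ by this span, which preserves (H.\ref{H1}), (H.\ref{H2}) and the existence of a prior density. If the span is $\{0\}$, there is nothing to learn. \emph{From now on $\dom h$ spans $\R^p$.}

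As in \cite[Proposition 3.3]{STZ}, choose a basis $a_1,\dots,a_p\in\dom h$, and let $\psi^e$ equal $a_i$ on the $i$-th of $p$ equal time intervals. By Girsanov's theorem, the law of $X^{\theta,\psi}_t$ is equivalent to Lebesgue measure for $t>0$ and $\psi\in\cV$. Hence $\Gamma(\psi^e;\theta)\succ0$. By continuity in $\theta$, there is $\lambda_e>0$ with $\Gamma(\psi^e;\theta)\succeq\lambda_eI_n$ on $\cK$.
\end{Remark}

\section{Learning algorithms and main results}\label{sec:main}

\subsection{The performance gap and the price of information}

Define the advantage function and the optimal occupation measure by
\[
\cA_\theta(t,x,a)=f(t,x,a)+f^*(t,x,y_\theta(t,x))-\langle a,y_\theta(t,x)\rangle,\qquad
\rho_\theta(\phi)=\E\int_0^T\phi(t,X_t^{\theta,\psi_\theta})\,\dd t .
\]
The function $\cA_\theta(t,x,\cdot)$ is $\lambda$-strongly convex and has minimum $0$ at $\psi_\theta(t,x)$. Thus
\begin{equation}\label{eq:coercive}
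\cA_\theta(t,x,a)\ge\tfrac\lambda2|a-\psi_\theta(t,x)|^2 .
\end{equation}

If $\vartheta\mapsto(v_\vartheta,\psi_\vartheta)(t,x)$ is differentiable at $\theta$, let $\dot v_\theta[\eta]$, $\dot y_\theta[\eta]$ and $\dot\psi_\theta[\eta]$ denote the derivatives of $v$, $y$ and $\psi$ at $(t,x)$ in the parameter direction $\eta$. Otherwise set them to zero. Call $\theta$ \emph{regular} if differentiability holds for almost every $(t,x)$. Define a quadratic form $H_\theta$ on $\R^{d\times n}$ and a symmetric $n\times n$ matrix $M_\theta$ by
\[
q_\theta(\eta)=\tfrac12\langle\dot\psi_\theta[\eta],\dot y_\theta[\eta]\rangle,\qquad H_\theta(\eta)=\rho_\theta(q_\theta(\eta)),\qquad w^\top M_\theta w=\sum_{i=1}^dH_\theta(e_iw^\top),
\]
where $(e_i)$ is the standard basis of $\R^d$. Monotonicity of $\partial_yf^*$ gives $q_\theta\ge0$. For a standard Gaussian matrix $\Xi$ and $S\succ0$,
\begin{equation}\label{eq:HM}
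\E\,H_\theta(\Xi S^{-1/2})=\tr(M_\theta S^{-1}).
\end{equation}

\begin{Theorem}\label{thm:gap}
For all $\theta,\theta'\in\cK$,
\begin{equation}\label{eq:gap}
0\le\Delta(\psi_{\theta'};\theta)\le C|\theta'-\theta|^2 .
\end{equation}
Almost every $\theta$ is regular. For regular $\theta\in\Theta$, $\Delta(\psi_{\theta+\eta};\theta)=H_\theta(\eta)+o(|\eta|^2)$ as $\eta\to0$.
\end{Theorem}

Exploration is priced by the quadratic minorants of the advantage. Put
\begin{gather*}
\cQ_\theta=\{Q\succeq0:\ \text{for a.e. }t,\ z^\top Qz\le\cA_\theta(t,z)\text{ for all }z=(x,a)\in\R^n\},\\
\cC_\theta(S)=\sup_{Q\in\cQ_\theta}\tr(QS).
\end{gather*}
The two regret constants are
\begin{equation}\label{eq:constants}
\fc(\theta)=\inf_{S\succ0}\{\cC_\theta(S)+\tr(M_\theta S^{-1})\},\qquad \kappa(\theta)=\tr(M_\theta\Gamma_\theta^{-1})\quad\text{if }\Lambda_\theta>0.
\end{equation}

\begin{Proposition}\label{prop:c}
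Let $\theta\in\Theta$.
\begin{enumerate}[(1)]
\item $\fc(\theta)=2\max_{Q\in\cQ_\theta}\tr\big((Q^{1/2}M_\theta Q^{1/2})^{1/2}\big)$. Moreover, $\fc(\theta)>0$ if and only if $w^\top M_\theta w>0$ for some $w\in\ker\Gamma_\theta$.
\item Suppose that $\theta$ is regular, $h\equiv0$, and $\partial^2_{aa}f$ is a constant matrix. Let $\sigma_\theta$ be the standard deviation of the cost of one episode under $\psi_\theta$. Then
\[
\fc(\theta)=\sigma_\theta\,\dim\ker\Gamma_\theta .
\]
\end{enumerate}
\end{Proposition}

\subsection{An anytime algorithm and its regret bound}

The first algorithm explores when the smallest eigenvalue of $G_m$ falls below a threshold. Rules of this kind have been used in dynamic pricing \cite{dB} and LQ control \cite{JP}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Exploration on demand}\label{alg:1}
Run $\psi^e$ in episode $1$.\;
\For{$m=1,2,\dots$}{
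In episode $m+1$, run $\psi_{\tilde\theta_m}$ if $\lambda_{\min}(G_m)\ge\sqrt m$, and run $\psi^e$ otherwise.\;}
\end{algorithm}

\begin{Theorem}\label{thm:anytime}
Let $\Psi$ be Algorithm \ref{alg:1}. There is $C$ such that the following hold for all $\theta\in\Theta$.
\begin{enumerate}[(1)]
\item For all $N\ge1$, $\big\|\max_{m\le N}|\cR(m,\Psi,\theta)|\big\|_{\exp}\le C\sqrt N$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cR(N,\Psi,\theta)\le C\sqrt N\big(\ln\ln N+\ln(2/\delta)\big)\qquad\text{for all }N\ge3 .
\]
\item For all $N\ge1$,
\[
R_N(\Psi,\theta)\le C\,\frac{\ln(1+\Lambda_\theta\sqrt N)}{\Lambda_\theta}\le C\sqrt N,
\]
where the fraction means $\sqrt N$ if $\Lambda_\theta=0$.
\item If $\theta$ is regular and self-exploring, then $R_N(\Psi,\theta)/\ln N\to\kappa(\theta)$.
\end{enumerate}
\end{Theorem}

Since $C$ does not depend on $\theta$, the square-root bounds also hold for a random parameter with an arbitrary law on $\Theta$, which is the formulation in \cite{STZ}.

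\subsection{Designed exploration and the optimal regret}

To attain $\fc$, the experiment itself must be optimised. Let $\cW$ be the set of $\psi\in\cV$ for which $|f(t,x,\psi(t,x))|/(1+|x|^2)$ is bounded. A \emph{design} is a finite family $D=(\nu_j,\psi^j)_{j\ge0}$ with $\nu_j>0$, $\psi^j\in\cW$ and $\psi^0=\psi^e$. Put
\[
\Delta(D;\theta)=\sum_j\nu_j\Delta(\psi^j;\theta),\qquad\Gamma(D;\theta)=\sum_j\nu_j\Gamma(\psi^j;\theta)\succ0 .
\]
To \emph{run $D$ at scale $L$} is to run each $\psi^j$ for $\lceil\nu_jL\rceil$ episodes. Lemma \ref{lem:dual} provides designs $D_1,D_2,\dots$, not depending on $\theta$, such that for every $\theta$,
\begin{equation}\label{eq:ck}
\fc_k(\theta):=\min_{i\le k}\big\{\Delta(D_i;\theta)+\tr(M_\theta\Gamma(D_i;\theta)^{-1})\big\}\ \downarrow\ \fc(\theta)\qquad\text{as }k\to\infty .
\end{equation}

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Designed exploration and greedy exploitation, with inputs $k$ and $N$}\label{alg:2}
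Run $\psi^e$ for $\lceil N^{1/4}\rceil$ episodes, and let $\check\theta$ be the projected least-squares estimate.\;
Let $\check M$ be the average of $M_\vartheta$ over the ball $\{|\vartheta-\check\theta|\le N^{-1/16}\}$. Let $i\le k$ be the first minimiser of $\Delta(D_i;\check\theta)+\tr(\check M\,\Gamma(D_i;\check\theta)^{-1})$.\;
Run $D_i$ at scale $\sqrt N$, and let $\tilde\theta$ be the projected least-squares estimate from these episodes alone.\;
Run $\psi_{\tilde\theta}$ in all later episodes.\;
\end{algorithm}

\begin{Theorem}\label{thm:design}
Let $\Psi^{k,N}$ be Algorithm \ref{alg:2}. For each $k$, $\sup_{\theta\in\Theta}R_N(\Psi^{k,N},\theta)\le C_k\sqrt N$, and $R_N(\Psi^{k,N},\theta)/\sqrt N\to\fc_k(\theta)$ for almost every $\theta\in\Theta$.
\end{Theorem}

Neither algorithm uses a prior. The main theorem says that their constants cannot be improved, even by an algorithm that knows the prior and $N$.

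\begin{Theorem}\label{thm:main}
Assume (H.\ref{H1}) and (H.\ref{H2}), and let $\pi$ be a probability density that vanishes outside $\Theta$.
\begin{enumerate}[(1)]
\item $\displaystyle\lim_{N\to\infty}\frac{R_N^\star(\pi)}{\sqrt N}=\int\fc(\theta)\pi(\theta)\,\dd\theta$.
\item If $\displaystyle\int\Lambda_\theta^{-1}\pi(\theta)\,\dd\theta<\infty$, then $\displaystyle\lim_{N\to\infty}\frac{R_N^\star(\pi)}{\ln N}=\int\kappa(\theta)\pi(\theta)\,\dd\theta$.
\end{enumerate}
\end{Theorem}

\begin{Example}
Let $d=1$, $f=|a|^2$ and $g=x^2$. These are the costs of \cite[Example 1.1]{STZ}. Then $v_\theta=2P_tx$ and $\psi_\theta=-P_tB^\top x$, where $P'+2AP-|B|^2P^2=0$ and $P_T=1$. Exclude the null set of parameters with $B=0$ or $2A=|B|^2$. Then $P$ is not constant, so $\ker\Gamma_\theta=\{0\}\times\ker B$. By Proposition \ref{prop:c} and Lemma \ref{lem:pd},
\[
\fc(\theta)=2(p-1)\Big(\E\int_0^T\big(P_tX^{\theta,\psi_\theta}_t\big)^2\dd t\Big)^{1/2}.
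\]
This is positive for $p\ge2$. For $p=1$ we have $\kappa(\theta)>0$, because $H_\theta(\eta)=\rho_\theta(|\dot\psi_\theta[\eta]|^2)$ and $\partial_B(P_tB)\to1$ as $t\to T$. The minimax regret is at least the Bayes regret, so neither order in Theorem \ref{thm:anytime} can be improved.
\end{Example}

\begin{Remark}
The lower bounds need a prior density, so they do not cover lower-dimensional parameter sets. If $\int\fc\,\pi=0$ and $\int\Lambda^{-1}\pi=\infty$, we obtain $R_N^\star(\pi)=o(\sqrt N)$ but not its order. Algorithm \ref{alg:2} uses $N$, and we make no claim about its computational cost.
\end{Remark}

\paragraph{Sketched proof of Theorem \ref{thm:main}(1).}
The expected regret equals $\E F(\bt)$, where $F(\vartheta)=\sum_{m\le N}\int_0^T\cA_\vartheta(t,Z^m_t)\,\dd t$ is a function of the data. On every path and for every $\vartheta$, $F(\vartheta)\ge\cC_\vartheta(G_N)$. Given all the data, $\bt$ is close in law to $\hat\theta+\Xi G_N^{-1/2}$. If the regret is small, then near $\hat\theta$ the function $F$ is approximately an affine function plus $NH_{\bt}(\cdot-\hat\theta)$. Its posterior mean is thus about $F(\hat\theta)+N\tr(M_{\bt}G_N^{-1})$, which is at least about $\fc(\bt)\sqrt N$. Section \ref{sec:lower} gives the proof, which must allow for $M_\theta$ and $\fc$ being merely measurable.

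\section{Proofs of Theorem \ref{thm:gap} and Proposition \ref{prop:c}}

We begin with three standard facts. First, Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
\sup_t|Z_t^{\theta,\psi}|^2\le C_L\big(1+\sup_t|W_t|^2\big)\qquad(\theta\in\cK,\ \psi\in\cV_L),
\end{equation}
and the right-hand side has finite $\|\cdot\|_{\exp}$ norm.

Second, let $d_j$ be martingale differences such that $e^{|d_j|/L}$ has conditional expectation at most $2$ given the past. Then $\E\exp(\gamma\sum_{j\le m}d_j)\le\exp(C_Lm\gamma^2)$ for $|\gamma|\le1/C_L$; see \cite[Theorem 2.19]{Wai}. The inequalities of Doob and Markov give
\begin{equation}\label{eq:bernstein}
\Big\|\max_{k\le m}\Big|\sum_{j\le k}d_j\Big|\Big\|_{\exp}\le C_L\sqrt m,\qquad \sP\Big(\Big|\sum_{j\le m}d_j\Big|\ge\eps m\Big)\le2e^{-m/C_{L,\eps}}.
\end{equation}

Third, suppose that under $P$ the variable $U$ is a sum of $\ell$ independent centred variables of norm $\|\cdot\|_{\exp}\le L$, and let $K=\KL(P'|P)$. Apply the entropy inequality $\E_{P'}Y\le K+\ln\E_Pe^Y$ to $Y=\gamma|U|$ and $Y=\pm\gamma U$, and optimise over $\gamma\le1/C_L$. This gives
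\begin{equation}\label{eq:entropy}
\E_{P'}|U|\le C_L\big(\sqrt{\ell(1+K)}+1+K\big),\qquad|\E_{P'}U|\le C_L\big(\sqrt{\ell K}+K\big).
\end{equation}

The next lemma contains the performance difference identity. It is proved in Appendix \ref{app}, without assuming that the Bellman equation has a classical solution. Let $u_\theta(t,x)$ be the optimal cost from $(t,x)$.

\begin{Lemma}\label{lem:pd}
Let $\theta,\theta'\in\cK$.
\begin{enumerate}[(1)]
\item The function $v_\theta$ is continuous, is $C$-Lipschitz in $x$, and equals $\nabla_xu_\theta$. Also $|v_\theta(t,0)|\le C$ and $|v_\theta-v_{\theta'}|+|y_\theta-y_{\theta'}|\le C(1+|x|)|\theta-\theta'|$.
\item For all $\psi\in\cV$, $\Delta(\psi;\theta)=\E\int_0^T\cA_\theta(t,Z^{\theta,\psi}_t)\,\dd t$. The same holds from any starting point $(t,x)$.
\item The cost of one episode under $\psi_\theta$ has variance $\sigma_\theta^2=\rho_\theta(|v_\theta|^2)$.
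\end{enumerate}
\end{Lemma}

An algorithm with small regret has nearly the optimal occupation measure. We need this for discontinuous test functions.

\begin{Lemma}\label{lem:lln}
Let $\theta\in\cK$, and let $\phi$ be measurable with $|\phi(t,x)|\le1+|x|^2$. Let $\Psi$ be any algorithm, let $I\subset\{1,\dots,m\}$ have $\ell\ge1$ elements, and put $e=(1+R_m(\Psi,\theta))/\ell$. Then
\begin{equation}\label{eq:lln}
\E_\theta\Big|\frac1\ell\sum_{j\in I}\int_0^T\phi(t,X^j_t)\,\dd t-\rho_\theta(\phi)\Big|\le C(\sqrt e+e).
\end{equation}
For $\psi\in\cV$,
\begin{equation}\label{eq:lln1}
\Big|\E\int_0^T\phi(t,X_t^{\theta,\psi})\,\dd t-\rho_\theta(\phi)\Big|\le C\big(\sqrt{\Delta(\psi;\theta)}+\Delta(\psi;\theta)\big).
\end{equation}
\end{Lemma}

\begin{proof}
Let $P'$ be the law of $(\omega_0,X^1,\dots,X^m)$ under $\Psi$, and $P$ its law when $\psi_\theta$ is always used. All drifts have linear growth, so Girsanov's theorem applies. With \eqref{eq:coercive} and Lemma \ref{lem:pd}(2), it gives
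\[
\KL(P'|P)=\frac12\sum_{j\le m}\E_\theta\int_0^T|B(\Psi_j-\psi_\theta)(t,X_t^j)|^2\dd t\le CR_m(\Psi,\theta).
\]
Under $P$ the episodes are i.i.d., so \eqref{eq:gronwall} and the first bound in \eqref{eq:entropy} give \eqref{eq:lln}. The second bound with $m=\ell=1$ gives \eqref{eq:lln1}.
\end{proof}

Put $b_{\theta_1,\theta_2}(t,x)=\cA_{\theta_2}(t,x,\psi_{\theta_1}(t,x))$. Omitting $(t,x)$, we have
\begin{align}
b_{\theta_1,\theta_2}&=f^*(y_{\theta_2})-f^*(y_{\theta_1})-\langle\psi_{\theta_1},y_{\theta_2}-y_{\theta_1}\rangle,\label{eq:bregman}\\
\cA_{\theta_2}(a)&=\cA_{\theta_1}(a)+b_{\theta_1,\theta_2}-\langle a-\psi_{\theta_1},y_{\theta_2}-y_{\theta_1}\rangle.\label{eq:three}
\end{align}
Thus $b$ is a Bregman divergence of $f^*$, which is smooth in $y$ however irregular $h$ is. In particular, for $\theta_1,\theta_2\in\cK$,
\begin{equation}\label{eq:bbound}
0\le b_{\theta_1,\theta_2}\le\tfrac1{2\lambda}|y_{\theta_2}-y_{\theta_1}|^2\le C(1+|x|^2)|\theta_2-\theta_1|^2 .
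\end{equation}
For $\theta\in\Theta$ and $r\in(0,1]$, define a function of $(t,x)$ by
\[
\varrho_{\theta,r}=\sup_{0<|\eta|\le r}\frac{|y_{\theta+\eta}-y_\theta-\dot y_\theta[\eta]|+|\psi_{\theta+\eta}-\psi_\theta-\dot\psi_\theta[\eta]|}{|\eta|}\le C(1+|x|).
\]
By dominated convergence,
\begin{equation}\label{eq:rem}
\lim_{r\to0}\rho_\theta\big((1+|x|)\varrho_{\theta,r}\big)=0\qquad\text{for regular }\theta .
\end{equation}

\begin{Lemma}\label{lem:taylor}
If $\theta\in\Theta$ and $|\theta_1-\theta|,|\theta_2-\theta|\le\bar r\le r\le1$, then
\[
|b_{\theta_1,\theta_2}-q_\theta(\theta_2-\theta_1)|\le C(1+|x|)\varrho_{\theta,r}\,\bar r^2 .
\]
\end{Lemma}

\begin{proof}
Put $\eta=\theta_2-\theta_1$, $y(s)=y_{\theta_1+s\eta}$ and $\psi(s)=\psi_{\theta_1+s\eta}$. The curve $y$ is Lipschitz, with $|y'|\le C(1+|x|)\bar r$. By \eqref{eq:bregman},
\[
b_{\theta_1,\theta_2}=\int_0^1\langle\psi(s)-\psi(0),y'(s)\rangle\,\dd s .
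\]
Here $\psi(s)-\psi(0)$ is within $2\varrho_{\theta,r}\bar r$ of $s\dot\psi_\theta[\eta]$. Also $\int_0^1sy'(s)\,\dd s=\int_0^1(y(1)-y(s))\,\dd s$ is within $2\varrho_{\theta,r}\bar r$ of $\frac12\dot y_\theta[\eta]$. Since $|\dot\psi_\theta[\eta]|\le C(1+|x|)\bar r$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By Lemma \ref{lem:pd}(2), $\Delta(\psi_{\theta'};\theta)=\E\int_0^Tb_{\theta',\theta}(t,X_t^{\theta,\psi_{\theta'}})\,\dd t$. So \eqref{eq:bbound} and \eqref{eq:gronwall} give \eqref{eq:gap}.

For each $(t,x)$, the map $\vartheta\mapsto(v_\vartheta,\psi_\vartheta)(t,x)$ is locally Lipschitz, since $\cK$ may be taken arbitrarily large. The set of $(\theta,t,x)$ at which it is differentiable is measurable. By the theorems of Rademacher and Fubini, almost every $\theta$ is regular. Also, $H_\theta$ and $M_\theta$ are measurable and locally bounded in $\theta$.

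By \eqref{eq:lln1}, \eqref{eq:bbound} and \eqref{eq:gap}, $\Delta(\psi_{\theta+\eta};\theta)=\rho_\theta(b_{\theta+\eta,\theta})+\cO(|\eta|^3)$. Lemma \ref{lem:taylor} and \eqref{eq:rem} now give the expansion.
\end{proof}

We next justify calling $\cC_\theta$ the price of information.

\begin{Lemma}\label{lem:dual}
For every $\theta$ and every symmetric $S$,
\begin{equation}\label{eq:dual}
\cC_\theta(S)=\inf\{\Delta(D;\theta):\ D\text{ a design with }\Gamma(D;\theta)\succeq S\}.
\end{equation}
For each design, $\Delta(D;\cdot)$ and $\Gamma(D;\cdot)$ are continuous. There are designs $D_i$ satisfying \eqref{eq:ck}. In particular, $\fc$ is measurable and locally bounded.
\end{Lemma}

\begin{proof}
Let $\cC'(S)$ be the right-hand side of \eqref{eq:dual}. If $Q\in\cQ_\theta$, then $\tr(Q\Gamma(D;\theta))\le\Delta(D;\theta)$ by Lemma \ref{lem:pd}(2). Hence $\cC_\theta\le\cC'$.

The function $\cC'$ is finite by Remark \ref{rmk:explore}, and it is sublinear. By the Hahn--Banach theorem, there is a symmetric $Q$ with $\tr(Q\,\cdot)\le\cC'$ and equality at the given $S$. It remains to show that $Q\in\cQ_\theta$. The weight of $\psi^e$ in a design can be arbitrarily small. So $\cC'(-ww^\top)=0$ for all $w$, which gives $Q\succeq0$, and $\cC'(\Gamma(\psi;\theta))\le\Delta(\psi;\theta)$ for $\psi\in\cW$. With $\varphi(t,z)=\cA_\theta(t,z)-z^\top Qz$, the latter gives
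\begin{equation}\label{eq:integrated}
\E\int_0^T\varphi(t,Z_t^{\theta,\psi})\,\dd t\ge0\qquad\text{for all }\psi\in\cW .
\end{equation}
Taking $\psi=\psi_\theta$ shows that $\varphi(t,x,\psi_\theta(t,x))=0$ for almost every $(t,x)$.

Fix $a\in\dom h$. Suppose that $\varphi(t,x,a)<0$ on $\mathcal T\times O$, where $\mathcal T\subset[0,T]$ has positive measure and $O$ is an open ball. Put
\[
\psi^k=\psi_\theta+\mathbf 1_{\mathcal T}(t)\min\{1,k\operatorname{dist}(x,O^c)\}\,(a-\psi_\theta).
\]
By convexity of $f$, we have $\psi^k\in\cW$, and the functions $\varphi(t,x,\psi^k(t,x))$ are essentially bounded uniformly in $k$. They converge almost everywhere to $\mathbf 1_{\mathcal T\times O}\,\varphi(t,x,a)$. The drift perturbations $B(\psi^k-\psi_\theta)$ are uniformly bounded and converge pointwise. So the Girsanov densities with respect to the law of $X=X^{\theta,\psi_\theta}$ converge in probability to a strictly positive density $\mathsf L$, and in $L^1$ by Scheff\'e's lemma. The left-hand side of \eqref{eq:integrated} for $\psi^k$ therefore tends to
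\[
\E\Big[\mathsf L\int_{\mathcal T}\mathbf 1_O(X_t)\varphi(t,X_t,a)\,\dd t\Big]<0,
\]
a contradiction. As $\varphi$ is continuous in $x$, countably many balls suffice to show that $\varphi(t,\cdot,a)\ge0$ for almost every $t$. Apply this to countably many $a$ such that the points $(a,h(a))$ are dense in the graph of $h$ over $\dom h$. This gives $Q\in\cQ_\theta$ and proves \eqref{eq:dual}.

For $\psi\in\cW$, the laws of $X^{\theta',\psi}$ and $X^{\theta,\psi}$ have relative entropy $\cO(|\theta'-\theta|^2)$. By \eqref{eq:entropy}, $J(\psi;\cdot)$ and $\Gamma(\psi;\cdot)$ are continuous. So is $V^\star$, since $V^\star(\theta')=J(\psi_\theta;\theta')+\cO(|\theta'-\theta|^2)$ by \eqref{eq:gap}. Finally, \eqref{eq:dual} gives
\[
\fc(\theta)=\inf_D\{\Delta(D;\theta)+\tr(M_\theta\Gamma(D;\theta)^{-1})\}.
\]
The set of maps $(\Delta(D;\cdot),\Gamma(D;\cdot))$ is separable for locally uniform convergence, and any dense sequence satisfies \eqref{eq:ck}.
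\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:c}]
(1) For $Q,M\succeq0$ we use the known identity (cf.\ \cite{Alb})
\[
\inf_{S\succ0}\{\tr(QS)+\tr(MS^{-1})\}=2\tr\big((Q^{1/2}MQ^{1/2})^{1/2}\big).
\]
For $Q,M\succ0$ it holds because $S=Q^{-1/2}(Q^{1/2}MQ^{1/2})^{1/2}Q^{-1/2}$ is a critical point of a convex function. In general, add $\eps I_n$ to $Q$ and $M$ and take the infimum over $\eps>0$. The set $\cQ_\theta$ is convex and closed, and it is bounded because $\cC_\theta(I_n)<\infty$. The minimax theorem gives the formula for $\fc$.

Write $w=(w_x,w_a)\in\R^d\times\R^p$. Then $w\in\ker\Gamma_\theta$ exactly when
\begin{equation}\label{eq:kernel}
\langle w_x,x\rangle+\langle w_a,\psi_\theta(t,x)\rangle=0\qquad\text{for almost every $t$ and all $x$}.
\end{equation}
Each $Q\in\cQ_\theta$ has $\tr(Q\Gamma_\theta)=0$, so its range lies in $\ker\Gamma_\theta$. If $\Pi$ is the orthogonal projection onto $\ker\Gamma_\theta$, then $\frac\lambda2\Pi\in\cQ_\theta$ by \eqref{eq:kernel} and \eqref{eq:coercive}. These two facts give the criterion for $\fc(\theta)>0$.

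(2) Let $R=\partial_{aa}^2f$. Then $\cA_\theta(a)=\frac12(a-\psi_\theta)^\top R(a-\psi_\theta)$ and $\dot\psi_\theta=R^{-1}\dot y_\theta$. Take $w\in\ker\Gamma_\theta$ and $\eta=e_iw^\top$. By \eqref{eq:kernel}, the policy $\psi_\theta$ has the same dynamics in the models $\theta$ and $\theta+\eps\eta$. Lemma \ref{lem:pd}(2) and \eqref{eq:bbound} then give, for small $\eps$,
\[
0\le u_\theta(t,x)-u_{\theta+\eps\eta}(t,x)\le C\eps^2|\eta|^2(1+|x|^2).
\]
Hence $(v_{\theta+\eps\eta}-v_\theta)/\eps\to0$ in the sense of distributions. These quotients are locally uniformly bounded and converge almost everywhere to $\dot v_\theta[\eta]$. So $\dot v_\theta[\eta]=0$ and $\dot y_\theta[\eta]=-w_a\langle e_i,v_\theta\rangle$ almost everywhere. Summing over $i$ and using Lemma \ref{lem:pd}(3),
\[
w^\top M_\theta w=\tfrac12\sigma_\theta^2\,w_a^\top R^{-1}w_a .
\]
By \eqref{eq:kernel}, $w\mapsto w_a$ is injective on $\ker\Gamma_\theta$. Choose $E\in\R^{n\times k}$ whose columns are a basis of this kernel and whose last $p$ rows $E_a$ satisfy $E_a^\top R^{-1}E_a=I_k$. Then $E^\top M_\theta E=\frac12\sigma_\theta^2I_k$, and $E^\top z=E_a^\top(a-\psi_\theta(t,x))$ for almost every $t$. Consequently $\cQ_\theta=\{EQ'E^\top:0\preceq Q'\preceq\frac12I_k\}$. Part (1) gives $\fc(\theta)=2k(\sigma_\theta^2/4)^{1/2}=k\sigma_\theta$.
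\end{proof}

\section{Proofs of Theorems \ref{thm:anytime} and \ref{thm:design}}

For any algorithm and any finite set $I$ of episodes, put
\[
F_I(\vartheta)=\sum_{j\in I}\int_0^T\cA_\vartheta(t,Z_t^j)\,\dd t,\qquad F_m=F_{\{1,\dots,m\}}(\theta),
\]
where $\theta\in\Theta$ is the true parameter. By Lemma \ref{lem:pd}(2), $\E_\theta F_m=R_m(\Psi,\theta)$.

Let $Z^{*,j}$ solve \eqref{eq:sde} with policy $\psi_\theta$ and noise $W^j$. Define $G_m^*$ and $S_m^*$ from these i.i.d.\ processes as in \eqref{eq:LS}. Write $\Psi_j=\psi_\theta+(\Psi_j-\psi_\theta)$ in the state equation. Gronwall's lemma and \eqref{eq:coercive} give, for every algorithm and on every path,
\begin{equation}\label{eq:couple}
\sum_{j\le m}\int_0^T|Z_t^j-Z_t^{*,j}|^2\dd t\le C\sum_{j\le m}\int_0^T|(\Psi_j-\psi_\theta)(t,X_t^j)|^2\dd t\le CF_m .
\end{equation}
It follows that
\begin{equation}\label{eq:GG}
G_m\preceq2G_m^*+CF_mI_n,\qquad G_m^*\preceq2G_m+CF_mI_n,\qquad|G_m-G_m^*|\le C\big(F_m+\sqrt{F_m\tr G_m^*}\big).
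\end{equation}

The proof of Theorem \ref{thm:anytime} uses the method of mixtures \cite{APS}, which normally loses a factor $\ln m$. We avoid the loss by comparing $G_m$ with a deterministic matrix that has two scales, an idea used in \cite{SF}. The quality of the comparison depends on the regret itself, but it enters only through a logarithm, so the estimate closes.

\begin{proof}[Proof of Theorem \ref{thm:anytime}]
Fix $\theta\in\Theta$. Let $\cE_m=\{\lambda_{\min}(G_m)\ge\sqrt m\}$, and let $K_m$ be the number of exploration episodes among the first $m$. Put
\[
U_m=\sqrt m+K_m+F_m+\max_{j\le m}|G_j^*-j\Gamma_\theta|,\qquad\bar U_m=\frac{U_m}{\sqrt m},\qquad a_N=\max_{m\le N}\|\bar U_m\|_{\exp}.
\]
Then $U_m$ is nondecreasing, and $a_N<\infty$ by \eqref{eq:gronwall}. We first show that $a_N\le C$.

\emph{Step 1: the number of explorations.}
Fix $m$, and regard all episodes after the $m$-th as explorations. Each decision to explore is made before the episode starts. So the matrices $\int_0^TZ_tZ_t^\top\dd t$ of successive explorations are i.i.d., with mean at least $\lambda_eI_n$. If $K_m>k\ge1$, the sum of the first $k$ of them has smallest eigenvalue below $\sqrt m$. By \eqref{eq:bernstein}, $\sP_\theta(K_m>k)\le Ce^{-k/C}$ for $k\ge2\sqrt m/\lambda_e$. Thus $\|K_m\|_{\exp}\le C\sqrt m$.

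\emph{Step 2: the estimation error.}
Let $\Sigma_m=m\Gamma_\theta+\sqrt mI_n$. By \eqref{eq:GG},
\begin{equation}\label{eq:sandwich}
G_m\preceq2m\Gamma_\theta+CU_mI_n,\qquad m\Gamma_\theta\preceq2G_m+CU_mI_n .
\end{equation}
Hence, on $\cE_m$, we have $\chi^{-1}\Sigma_m\preceq G_m\preceq\chi\Sigma_m$ with $\chi=C\bar U_m\ge2$. For deterministic $\Sigma\succ0$, let
\[
\cM(\Sigma)=\det(I_n+\Sigma^{-1}G_m)^{-d/2}\exp\big(\tfrac12\tr(S_m(G_m+\Sigma)^{-1}S_m^\top)\big).
\]
This is the average of the stochastic exponentials $\exp(\langle\eta,S_m\rangle-\frac12\tr(\eta G_m\eta^\top))$ over the Gaussian law of $\eta=\Xi\Sigma^{-1/2}$. So $\cM_m=\sum_{i\ge1}2^{-i}\cM(2^{-i}\Sigma_m)$ has mean at most $1$.

Put $\Upsilon_m=\mathbf 1_{\cE_m}\tr(S_mG_m^{-1}S_m^\top)$. On $\cE_m$, choose $i$ with $\chi\le2^i<2\chi$. Then $G_m+2^{-i}\Sigma_m\preceq2G_m$, and
\[
\cM_m\ge(2\chi)^{-1}(1+2\chi^2)^{-dn/2}e^{\Upsilon_m/4}.
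\]
Therefore $\Upsilon_m\le C\ln(1+\bar U_m+\cM_m)$. If $Y\ge1$ and $\E Y\le a$ with $a\ge2$, Jensen's inequality gives $\|\ln Y\|_{\exp}\le\log_2a$. Since $\E_\theta\bar U_m\le a_N$, we obtain
\begin{equation}\label{eq:ups}
\|\Upsilon_m\|_{\exp}\le C\ln(2+a_N)\qquad(m\le N).
\end{equation}
Also $|\tilde\theta_m-\theta|^2\le\Upsilon_m/\lambda_{\min}(G_m)$ on $\cE_m$, so
\begin{equation}\label{eq:err}
\mathbf 1_{\cE_m}|\tilde\theta_m-\theta|^2\le\min\Big\{\frac{\Upsilon_m}{\sqrt m},\ \frac{C\bar U_m\Upsilon_m}{m\Lambda_\theta+\sqrt m}\Big\}.
\end{equation}

\emph{Step 3: closing the estimate.}
Let $\delta_j=1$ if episode $j$ explores, and $\delta_j=|\tilde\theta_{j-1}-\theta|^2$ otherwise. These variables are bounded and predictable. By Step 1, \eqref{eq:ups} and \eqref{eq:err},
\begin{equation}\label{eq:sumdelta}
\Big\|\sum_{j\le m}\delta_j\Big\|_{\exp}\le C\sqrt m\,\ln(2+a_N)\qquad(m\le N).
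\end{equation}
Let $\xi_j=1+\sup_t|W_t^j|^2$. By \eqref{eq:bbound}, \eqref{eq:gronwall} and $\psi^e\in\cW$,
\[
F_m\le C\sum_{j\le m}\delta_j\xi_j\le C\sum_{j\le m}\delta_j+C\Big|\sum_{j\le m}\delta_j(\xi_j-\E\xi_j)\Big| .
\]
Apply \eqref{eq:bernstein} to the last sum and to $G_j^*-j\Gamma_\theta$. This yields $a_N\le C\ln(2+a_N)$, and so $a_N\le C$. Thus
\begin{equation}\label{eq:closed}
\sup_m\big(\|\bar U_m\|_{\exp}+\|\Upsilon_m\|_{\exp}\big)\le C .
\end{equation}

\emph{Step 4: proof of (1).}
The regret is $\sum_j\Delta(\Psi_j;\theta)$ plus a martingale whose increments are bounded by $C\xi_j$. Since $0\le\Delta(\Psi_j;\theta)\le C\delta_j$, the norm bound follows from \eqref{eq:sumdelta} and \eqref{eq:bernstein}. For the second claim, use Markov's inequality at $N=2^i$ with error probability $\delta/(2i^2)$, and sum over $i\ge1$.

\emph{Step 5: proof of (2).}
Let $\Lambda=\Lambda_\theta$. By (1) we may assume $\Lambda>0$. By \eqref{eq:gap}, \eqref{eq:err} and \eqref{eq:closed}, the greedy episodes contribute at most
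\[
C\sum_{m<N}\frac1{m\Lambda+\sqrt m}\le C\int_0^N\frac{\dd x}{x\Lambda+\sqrt x}=\frac{2C}{\Lambda}\ln(1+\Lambda\sqrt N).
\]
If episode $m+1$ explores, then $m\Lambda\le CU_m$ by \eqref{eq:sandwich}. So the number of such $m\in[2^i,2^{i+1})$ is at most $U_{2^{i+1}}\mathbf 1\{CU_{2^{i+1}}\ge2^i\Lambda\}$. By \eqref{eq:closed}, the first and third moments of $U_{2^{i+1}}$ bound its mean by $C\min\{2^{i/2},2^{-i/2}\Lambda^{-2}\}$. Summing over $i$ and using $\Lambda\le C$,
\[
\E_\theta K_N\le C\min\{\sqrt N,\Lambda^{-1}\}\le C\Lambda^{-1}\ln(1+\Lambda\sqrt N).
\]
Each exploration has gap at most $C$, so (2) follows.

\emph{Step 6: proof of (3).}
The explorations contribute at most $C/\Lambda$. Since $\E_\theta F_m\le C\sqrt m$, \eqref{eq:GG} gives $G_m/m\to\Gamma_\theta$ in probability, and so $\sP_\theta(\cE_m)\to1$. By \eqref{eq:couple} and It\^o's isometry, $\E_\theta|S_m-S_m^*|^2\le C\sqrt m$. The central limit theorem for $S_m^*$ then shows that $\sqrt m(\tilde\theta_m-\theta)$ converges in law to $\Xi\Gamma_\theta^{-1/2}$. By Theorem \ref{thm:gap}, $m\mathbf 1_{\cE_m}\Delta(\psi_{\tilde\theta_m};\theta)$ converges in law to $H_\theta(\Xi\Gamma_\theta^{-1/2})$. This sequence is bounded in $L^2$ by \eqref{eq:err} and \eqref{eq:closed}. By \eqref{eq:HM}, its mean tends to $\kappa(\theta)$. Dividing by $m$ and summing gives (3).
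\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
Run a fixed design $D$ at scale $L\ge1$, and let $G$, $S$ and $\tilde\theta$ be the resulting statistics. The episodes are independent. By \eqref{eq:bernstein} and the Burkholder--Davis--Gundy inequality, uniformly in $\theta\in\Theta$,
\[
\sP_\theta\big(\lambda_{\min}(G)<\nu_0\lambda_eL/2\big)\le C_De^{-L/C_D},\qquad\E_\theta|S|^4\le C_DL^2 .
\]
Hence $\E_\theta|\tilde\theta-\theta|^4\le C_DL^{-2}$. By the law of large numbers and the central limit theorem, $\sqrt L(\tilde\theta-\theta)$ converges in law to $\Xi\,\Gamma(D;\theta)^{-1/2}$. By Theorem \ref{thm:gap}, $L\,\E_\theta\Delta(\psi_{\tilde\theta};\theta)\le C_D$, and for regular $\theta$,
\begin{equation}\label{eq:etc}
L\,\E_\theta\Delta(\psi_{\tilde\theta};\theta)\to\tr(M_\theta\Gamma(D;\theta)^{-1})\qquad\text{as }L\to\infty .
\end{equation}

Line 1 of Algorithm \ref{alg:2} has expected regret $\cO(N^{1/4})$. Given its data, lines 3 and 4 have expected regret at most $C_k\sqrt N$. This proves the uniform bound. For regular $\theta$, \eqref{eq:etc} with $L=\sqrt N$ shows that this conditional regret equals
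\[
\sqrt N\big(\Delta(D_i;\theta)+\tr(M_\theta\Gamma(D_i;\theta)^{-1})+o(1)\big).
\]
Now let $\theta$ also be a Lebesgue point of $M$. Since $\check\theta-\theta=\cO_\sP(N^{-1/8})$, the ball in line 2 lies in $\{|\vartheta-\theta|\le2N^{-1/16}\}$ with probability tending to $1$. So $\check M\to M_\theta$ in probability. By the continuity in Lemma \ref{lem:dual}, the chosen $i$ attains the minimum in \eqref{eq:ck} with probability tending to $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:lower}

In this section the parameter $\bt$ has density $\pi$ and is independent of the seed and the noises. The symbols $\sP$ and $\E$ refer to the joint law.

We first show that the posterior is nearly Gaussian, uniformly over algorithms. For this we add an observation that the algorithm does not see. Given $s>0$, let $Y=\bt+s^{-1/2}\Xi_0$, where $\Xi_0$ is an independent standard Gaussian matrix. Given an algorithm and $m\ge1$, put
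\[
\mathsf O=(Y,\omega_0,X^1,\dots,X^m),\qquad G=sI_n+G_m,\qquad\hat\theta=\Big(sY+\sum_{j\le m}\int_0^T\dd X^j_t\,(Z_t^j)^\top\Big)G^{-1}.
\]
Let $\tau(s)=\E\|\pi(\cdot+s^{-1/2}\Xi_0)-\pi\|_{L^1}$. Translations are continuous in $L^1$, so $\tau(s)\to0$ as $s\to\infty$.

\begin{Lemma}\label{lem:bvm}
On an extension of the probability space there is a standard Gaussian matrix $\Xi$, independent of $\mathsf O$, such that $\sP(\bt\ne\hat\theta+\Xi G^{-1/2})\le\tau(s)$.
\end{Lemma}

\begin{proof}
Let $P_\vartheta$ be the law of $\mathsf O$ when the parameter is $\vartheta\in\R^{d\times n}$. By Girsanov's theorem,
\[
\frac{\dd P_\vartheta}{\dd P_0}(o)=\exp\big(\langle\vartheta,\hat\theta G\rangle-\tfrac12\tr(\vartheta G\vartheta^\top)\big)=\bar p(o)\gamma_o(\vartheta).
\]
Here $\gamma_o$ is the density of $\hat\theta(o)+\Xi G(o)^{-1/2}$ for standard Gaussian $\Xi$, and $\bar p$ does not depend on $\vartheta$. Let $\mu=\bar pP_0$ and $\bar\pi(o)=\int\pi\gamma_o$. With respect to $\mu(\dd o)\gamma_o(\vartheta)\,\dd\vartheta$, the law of $(\mathsf O,\bt)$ has density $\pi(\vartheta)$. The law of $(\mathsf O,\hat\theta+\Xi G^{-1/2})$, with $\Xi$ independent of $\mathsf O$, has density $\bar\pi(o)$. Since $Y$ is a function of $o$,
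\[
|\pi(\vartheta)-\bar\pi(o)|\le|\pi(\vartheta)-\pi(Y)|+\int|\pi(\vartheta')-\pi(Y)|\gamma_o(\vartheta')\,\dd\vartheta' .
\]
So the $L^1$ distance between the two densities is at most
\[
2\iint|\pi(\vartheta)-\pi(Y)|\,P_\vartheta(\dd o)\,\dd\vartheta=2\tau(s).
\]
A maximal coupling of the two conditional laws given $\mathsf O$ proves the claim.
\end{proof}

Both lower bounds follow from one estimate for a block of episodes.

\begin{Proposition}\label{prop:block}
For each $N$, take an algorithm $\Psi$, integers $m\ge\ell\ge1$ and numbers $s,r>0$, all depending on $N$. Let $I=\{m-\ell+1,\dots,m\}$ and $G=sI_n+G_m$. Suppose that, as $N\to\infty$,
\[
s\to\infty,\qquad r\to0,\qquad\frac{1+\E R_m(\Psi,\bt)}{\ell}\to0,\qquad|G^{-1}|=\cO_\sP(r^2).
\]
Then there are random matrices $\theta^\circ$, on extended spaces, with the following properties. The differences $\theta^\circ-\bt$, $M_{\theta^\circ}-M_{\bt}$ and $\fc(\theta^\circ)-\fc(\bt)$ tend to $0$ in probability. For all $\eps\in(0,1)$ and $L>0$,
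\begin{equation}\label{eq:block}
\frac{\E F_I(\bt)}{\ell r^2}\ge\E\Big[L\wedge\Big((1-\eps)\frac{F_I(\theta^\circ)}{\ell r^2}+\frac{\tr(M_{\theta^\circ}G^{-1})}{r^2}\Big)\Big]-o(1).
\end{equation}
\end{Proposition}

\begin{proof}
Take $\Xi$ from Lemma \ref{lem:bvm}, and put $\eta=\Xi G^{-1/2}$ and $\theta^\pm=\hat\theta\pm\eta$. Then $\sP(\bt\ne\theta^+)\to0$. Both $\eta$ and $\hat\theta-\bt$ are $\cO_\sP(r)$.

\emph{Step 1: choice of $\theta^\circ$.}
We perturb $\hat\theta$ because $H$ and $\fc$ need not be continuous. Let $\zeta$ be uniform on the unit ball of $\R^{d\times n}$ and independent of everything else. For $\delta\in(0,1]$, put $\theta^\circ=\hat\theta+\delta r\zeta$. The map $\chi(\vartheta)=(H_\vartheta,\fc(\vartheta))$ is measurable and locally bounded. On $\{|\hat\theta-\bt|\le Kr\}$, the mean of $|\chi(\theta^\circ)-\chi(\bt)|$ over $\zeta$ is at most $((K+1)/\delta)^{dn}$ times the average of $|\chi-\chi(\bt)|$ over the ball of radius $(K+1)r$ about $\bt$. That average tends to $0$ almost surely, by Lebesgue's differentiation theorem. Thus $\chi(\theta^\circ)-\chi(\bt)\to0$ in probability for each fixed $\delta$. By a diagonal argument, this remains true for some sequence $\delta=\delta_N\to0$, which we now fix.

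\emph{Step 2: a pathwise inequality.}
Let $\bar y=\frac12(y_{\theta^+}+y_{\theta^-})$. Average \eqref{eq:three} over $\theta_2=\theta^\pm$ with $\theta_1=\theta^\circ$. Young's inequality and \eqref{eq:coercive} give, for all $(t,x,a)$,
\[
\tfrac12(\cA_{\theta^+}+\cA_{\theta^-})\ge(1-\eps)\cA_{\theta^\circ}+\tfrac12(b_{\theta^\circ,\theta^+}+b_{\theta^\circ,\theta^-})-\frac{|\bar y-y_{\theta^\circ}|^2}{2\eps\lambda}.
\]
Let $\bar r=\cO_\sP(r)$ be the largest distance from $\bt$ to $\theta^+$, $\theta^-$ and $\theta^\circ$. Fix $r_0\in(0,1]$ and work on $\{\bar r\le r_0\}$, whose probability tends to $1$. There
\[
|\bar y-y_{\theta^\circ}|\le C(1+|x|)\delta r+2\varrho_{\bt,r_0}\bar r .
\]
Also, the average of $q_{\bt}(\theta^+-\theta^\circ)$ and $q_{\bt}(\theta^--\theta^\circ)$ equals $q_{\bt}(\eta)+q_{\bt}(\delta r\zeta)\ge q_{\bt}(\eta)$. By Lemma \ref{lem:taylor},
\[
\tfrac12(\cA_{\theta^+}+\cA_{\theta^-})\ge(1-\eps)\cA_{\theta^\circ}+q_{\bt}(\eta)-C_\eps\big((1+|x|)\varrho_{\bt,r_0}\bar r^2+(1+|x|^2)\delta^2r^2\big).
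\]

Integrate this along the episodes in $I$ and divide by $\ell r^2$. Conditionally on $\bt$, apply \eqref{eq:lln} to $(1+|x|)\varrho_{\bt,r_0}$, to $1+|x|^2$, and to the finitely many coefficients of the quadratic form $q_{\bt}$. None of these functions depends on the data. With $\Phi^\pm=F_I(\theta^\pm)/(\ell r^2)$ and $\mathsf a=(1-\eps)F_I(\theta^\circ)/(\ell r^2)$, we get
\[
\tfrac12(\Phi^++\Phi^-)\ge\mathsf a+r^{-2}H_{\bt}(\eta)-C_\eps(\bar r/r)^2\rho_{\bt}\big((1+|x|)\varrho_{\bt,r_0}\big)-o_\sP(1).
\]
Here $\bar r/r$ is bounded in probability, $\bt$ is almost surely regular, and $r_0$ is arbitrary. So \eqref{eq:rem} and Step 1 give
\begin{equation}\label{eq:inprob}
\tfrac12(\Phi^++\Phi^-)\ge\mathsf a+\mathsf b-o_\sP(1),\qquad\mathsf b=r^{-2}H_{\theta^\circ}(\Xi G^{-1/2}).
\end{equation}

\emph{Step 3: expectations.}
Given $(\mathsf O,\zeta)$, the variable $\mathsf a$ is a constant. It is finite by \eqref{eq:three}, since $F_I(\bt)<\infty$ almost surely for large $N$. The variable $\mathsf b$ is a nonnegative quadratic form in a standard Gaussian matrix. By \eqref{eq:HM}, its conditional mean is $\bar{\mathsf b}=r^{-2}\tr(M_{\theta^\circ}G^{-1})$, and its conditional second moment is at most $3\bar{\mathsf b}^2$. Put $\mathsf u=(\mathsf a+\mathsf b)\min\{1,L/(\mathsf a+\bar{\mathsf b})\}$. Then
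\[
0\le\mathsf u\le\mathsf a+\mathsf b,\qquad\E\mathsf u=\E[L\wedge(\mathsf a+\bar{\mathsf b})],\qquad\E\mathsf u^2\le3L^2 .
\]
The function $F_I$ is determined by $\mathsf O$, so $\Phi^+$ and $\Phi^-$ have the same law. For each $K>0$, Lemma \ref{lem:bvm} and \eqref{eq:inprob} now give
\begin{align*}
\frac{\E F_I(\bt)}{\ell r^2}&\ge\E[\Phi^+\wedge2K]-2K\tau(s)\ge\E\big[\tfrac12(\Phi^++\Phi^-)\wedge K\big]-o(1)\\
&\ge\E[\mathsf u\wedge K]-o(1)\ge\E\mathsf u-3L^2/K-o(1).
\end{align*}
Since $K$ is arbitrary, \eqref{eq:block} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $N$, choose an algorithm $\Psi$ with $\E R_N(\Psi,\bt)\le R_N^\star(\pi)+1$.

(1) By Theorem \ref{thm:design} and dominated convergence, $\limsup R^\star_N(\pi)/\sqrt N\le\E\fc_k(\bt)$ for each $k$. By \eqref{eq:ck}, these bounds decrease to $\E\fc(\bt)$.

For the lower bound, fix $\eps\in(0,1)$. Take $\ell=m=N$, $r=N^{-1/4}$ and $s=\eps\sqrt N$. Proposition \ref{prop:block} applies, because $\E R_N(\Psi,\bt)=\cO(\sqrt N)$ and $G\succeq sI_n$. By the definition of $\cQ_\vartheta$,
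\[
F_I(\vartheta)\ge\cC_\vartheta(G_N)\qquad\text{for every $\vartheta$ and on every path}.
\]
Let $\bar G=G/\sqrt N=\eps I_n+G_N/\sqrt N$. The function $\cC_\vartheta$ is sublinear, and $\cC_\vartheta(I_n)\le\Delta(\psi^e;\vartheta)/\lambda_e\le C$ on $\cK$ by \eqref{eq:dual}. So on $\{\theta^\circ\in\cK\}$, the sum inside the expectation in \eqref{eq:block} is at least
\[
(1-\eps)\cC_{\theta^\circ}(\bar G)-C\eps+\tr(M_{\theta^\circ}\bar G^{-1})\ge(1-\eps)\fc(\theta^\circ)-C\eps .
\]
Taking $L>\sup_\cK\fc$, we obtain $\liminf R_N^\star(\pi)/\sqrt N\ge(1-\eps)\E\fc(\bt)-C\eps$. Let $\eps\to0$.

(2) By Theorem \ref{thm:anytime}(2), Algorithm \ref{alg:1} has expected regret at most $C\Lambda_\theta^{-1}\ln N$ for $N\ge2$. Theorem \ref{thm:anytime}(3) and dominated convergence give $\limsup R_N^\star(\pi)/\ln N\le\E\kappa(\bt)<\infty$.

For the lower bound, fix $\beta\in(0,1)$ and put $m_i=\lfloor\beta^iN\rfloor$. Consider the disjoint blocks $\{m_{i+1}+1,\dots,m_i\}$ for those $i\ge0$ with $m_i\ge(\ln N)^2$. Their number is $(1+o(1))\ln N/\ln(1/\beta)$. Let $I$ be a block with the smallest $\E F_I(\bt)$, let $m$ be its last episode, and let $\ell$ be its length. Then $\ell/m\to1-\beta$ and
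\[
1+\E R_m(\Psi,\bt)=\cO(\ln N)=o(\ell).
\]
Take $s=\sqrt m$ and $r=m^{-1/2}$. By \eqref{eq:GG} and the law of large numbers, $G/m\to\Gamma_{\bt}$ in probability. Also $\Gamma_{\bt}\succ0$ almost surely. Proposition \ref{prop:block} therefore applies. Dropping the nonnegative term $F_I(\theta^\circ)$, it gives
\[
\E F_I(\bt)\ge(1-\beta)\,\E[L\wedge\kappa(\bt)]-o(1).
\]
Summing over the blocks,
\[
\liminf_{N\to\infty}\frac{R^\star_N(\pi)}{\ln N}\ge\frac{1-\beta}{\ln(1/\beta)}\,\E[L\wedge\kappa(\bt)] .
\]
Let $\beta\to1$ and $L\to\infty$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:pd}}\label{app}

\begin{proof}
(1) By Proposition \ref{prop:GHZ} and Gronwall's lemma, the optimal states for $(\theta,t,x)$ and $(\theta',t',x')$ differ in $L^2$, on their common time interval, by at most
\[
C|x-x'|+C(1+|x|+|x'|)\big(|\theta-\theta'|+|t-t'|^{1/2}\big).
\]
Inserting this in \eqref{eq:v} gives the continuity of $v_\theta$ and the stated bounds. From now on we drop the subscript $\theta$ on $u$ and $v$.

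Use the optimal control \emph{process} for $(t,x)$ from the starting point $(t,x')$. The state shifts by $e^{A(s-t)}(x'-x)$, and the term $h$ is unchanged. By Taylor's formula and \eqref{eq:v},
\[
u(t,x')\le u(t,x)+\langle v(t,x),x'-x\rangle+C|x'-x|^2 .
\]
Exchanging $x$ and $x'$ and using that $v$ is Lipschitz, we get
\begin{equation}\label{eq:C11}
|u(t,x')-u(t,x)-\langle v(t,x),x'-x\rangle|\le C|x'-x|^2 .
\end{equation}

(2) Let $k(t,x)=f(t,x,\psi_\theta(t,x))$. Then
\begin{equation}\label{eq:Ak}
\cA_\theta(t,x,a)=f(t,x,a)-k(t,x)+\langle v(t,x),B(a-\psi_\theta(t,x))\rangle .
\end{equation}
We have $k=\langle\psi_\theta,y_\theta\rangle-f^*(t,x,y_\theta)$. In the supremum defining $f^*$, use the maximiser at $x$ as a competitor at $x'$, and conversely. The terms $h$ cancel, and we find
\[
|k(t,x)-k(t,x')|\le C(1+|x|+|x'|)|x-x'| .
\]

Write $X=X^{\theta,\psi}$, $Z=Z^{\theta,\psi}$, $\beta_t=(\psi-\psi_\theta)(t,X_t)$ and $\xi=1+\sup_t|X_t|$. If $J(\psi;\theta)=\infty$, both sides of the identity are infinite by \eqref{eq:Ak}. Otherwise, take a uniform partition $(t_j)$ of $[0,T]$ with mesh $\epsilon$. Let $X^{(j)}$ follow $\psi$ until $t_j$ and $\psi_\theta$ afterwards, with the same noise, and let $J_j$ be its expected cost. By the Markov property,
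\[
J_{j+1}-J_j=\E\Big[\int_{t_j}^{t_{j+1}}\big(f(s,Z_s)-k(s,X^{(j)}_s)\big)\dd s+u(t_{j+1},X_{t_{j+1}})-u(t_{j+1},X^{(j)}_{t_{j+1}})\Big].
\]
With constants that may depend on $\psi$, Gronwall's lemma gives $|X-X^{(j)}|=\cO(\epsilon\xi)$ on $[t_j,t_{j+1}]$, and
\[
X_{t_{j+1}}-X^{(j)}_{t_{j+1}}=\int_{t_j}^{t_{j+1}}B\beta_s\,\dd s+\cO(\epsilon^2\xi).
\]
By \eqref{eq:C11} and the estimate for $k$,
\[
J_{j+1}-J_j=\E\int_{t_j}^{t_{j+1}}\big(f(s,Z_s)-k(s,X_s)+\langle v(t_{j+1},X_{t_{j+1}}),B\beta_s\rangle\big)\dd s+\cO(\epsilon^2).
\]
The left-hand sides sum to $\Delta(\psi;\theta)$. Let $\epsilon\to0$, and use the continuity of $v$, dominated convergence and \eqref{eq:Ak}. The argument is the same from any starting point.

(3) Now let $X$ be the optimal state, and put $Y_j=\int_{t_j}^{t_{j+1}}k(s,X_s)\,\dd s+u(t_{j+1},X_{t_{j+1}})$. The conditional mean of $Y_j$ at time $t_j$ is $u(t_j,X_{t_j})$. So the centred episode cost is the sum of the martingale differences $Y_j-u(t_j,X_{t_j})$. By \eqref{eq:C11},
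\[
Y_j=u(t_{j+1},X_{t_j})+\langle v(t_{j+1},X_{t_j}),W_{t_{j+1}}-W_{t_j}\rangle+\cO_{L^2}(\epsilon).
\]
The $j$-th difference therefore has second moment $\epsilon\,\E|v(t_{j+1},X_{t_j})|^2+\cO(\epsilon^{3/2})$. Summing over $j$ and letting $\epsilon\to0$ gives $\sigma_\theta^2=\rho_\theta(|v|^2)$.
\end{proof}

\end{document}
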